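\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\act}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\cx}{cx}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{Non-Convex Split Feasibility Problems:\\ An Exact Criterion for Convergence to Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection algorithms for the non-convex Split Feasibility Problem are known to converge to critical points, which need not solve the problem. We determine for which semi-algebraic sets $C \subseteq \real^n$ and $Q \subseteq \real^m$ they do solve it. The answer depends on one number, the convexity index of $C \times Q$, which is read off from the Jacobian of the projection. If the index is at least $m$, then for almost every affine mapping the CQ Algorithm, run with arbitrarily small random errors, converges linearly from every starting point to a global minimizer, and hence to a solution whenever one exists. If the index is smaller and $C$ is not an affine subspace, then there are consistent instances in which the algorithm is trapped, and the trap survives perturbations of the data. A tilted Projected Gradient Method finds a solution of every consistent instance that satisfies the index condition and the usual boundedness condition. Convex sets, the Barvinok--Pataki rank bound and the hidden convexity of the Stiefel manifold all fall under the same criterion.
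\end{abstract}

\section{Introduction}
The \textit{Split Feasibility} (SF) Problem goes back to Censor and Elfving \cite{CE94}. Given sets $C \subseteq \real^n$ and $Q \subseteq \real^m$, a matrix $A \in \real^{m \times n}$ and a vector $b \in \real^m$, the task is to
\begin{equation} \label{P:SF}
\text{find } x \in C \text{ for which } Ax + b \in Q.
\end{equation}
The vector $b$ only translates $Q$, but it is convenient to count it among the data. Throughout, the sets onto which we project are non-empty, closed and semi-algebraic. They need not be convex, smooth or bounded.
\medskip

Gibali, Sabach and Voldman \cite{GSV20} compared several optimization models of \eqref{P:SF}, together with algorithms that use only $A$, $A^T$ and the projections onto $C$ and $Q$. We work with two of their models and keep their names. Here $d_Q$ is the distance function of $Q$.
\begin{center}
\fbox{$\displaystyle \text{(SF3)} \ \min_{x \in C} \, f(x) := \tfrac12 d_Q^2(Ax + b)$}
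\quad
\fbox{$\displaystyle \text{(SF1-Penalized)} \ \min_{x \in C,\, u \in Q} \, \tfrac12 \norm{Ax + b - u}^2$}
\end{center}
For convex sets, Byrne's CQ Algorithm \cite{Byrne02} finds a solution whenever there is one. For semi-algebraic sets, bounded sequences of this algorithm converge to critical points \cite{GSV20}; see also \cite{ABS13,CPTZ20}. As noted in \cite{GSV20}, one learns that the limit solves \eqref{P:SF} only afterwards, if its value happens to vanish. A positive value says nothing about consistency.
\medskip

Our goal is to decide exactly for which pairs $(C,Q)$ the guarantee of the convex setting survives. For a set $D$, count the eigenvalues of the Jacobian of the projection $P_D$ that are at least $1$. The \textit{expansion index} $\ex(D)$ is the smallest count over all points near which $P_D$ is smooth. The \textit{convexity index} $\cx(D)$ is the smallest count over those among them that are strictly closer to $\conv D$ than to $D$. The criterion is
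\begin{equation} \label{Crit}
\cx(C \times Q) = \min\{\cx(C) + \ex(Q),\ \ex(C) + \cx(Q)\} \geq m.
\end{equation}
We prove three statements about it.
\begin{itemize}
\item If \eqref{Crit} holds, then for almost every $(A,b)$ the CQ Algorithm with vanishing random errors converges linearly to a \emph{global} minimizer of (SF3), from every starting point and with probability one. Boundedness of the iterates is part of the conclusion (Theorem \ref{T:Main}).
\item If \eqref{Crit} fails and $C$ is not an affine subspace, then some consistent instance has a strict local minimizer that is not a solution, and the algorithm fails on an open set of data (Theorem \ref{T:Main}).
\item Structured mappings may be exceptional in the first statement. One extra term in the Projected Gradient (PG) Method removes all exceptions: under \eqref{Crit} and the boundedness condition of \cite{CPTZ20,GSV20}, it solves \emph{every} consistent instance (Theorem \ref{T:Every}).
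\end{itemize}
The indices of several common sets are collected in the following table.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Set $D$ & $\ex(D)$ & $\cx(D)$ \\ \hline
Affine subspace of dimension $s$ & $s$ & $\infty$ \\ \hline
Bounded convex set & $0$ & $\infty$ \\ \hline
Complement of a non-empty bounded open convex set in $\real^N$ & $N-1$ & $N-1$ \\ \hline
Vectors in $\real^N$ with at most $s$ non-zero entries, $1 \leq s < N$ & $s$ & $s$ \\ \hline
$q \times p$ matrices of rank at most $s$, $1 \leq s < p \leq q$ & $sq$ & $sq$ \\ \hline
$p \times p$ PSD matrices of rank at most $s$, $1 \leq s < p$ & $0$ & $s(s+3)/2$ \\ \hline
Stiefel manifold $\{X \in \real^{q \times p} : X^TX = I\}$, $p \leq q$ & $0$ & $q-p$ \\ \hline
\end{tabular}
\end{center}

For instance, if $C$ is the set of $q \times p$ matrices of rank at most $s$ and $m \leq sq$, then \eqref{Crit} holds for every $Q$. For every bounded $Q$, convex or not, this bound on $m$ is exact.
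\medskip

Earlier guarantees of convergence to solutions are of three kinds. Local results need a starting point near a transversal solution \cite{LLM09,DIL15}. Other results rest on a special mapping, such as a restricted isometry or a Gaussian matrix \cite{JMD10,Zhang20}. The third kind is the closest to ours, and concerns one specific set and few constraints. Its main example is the Burer--Monteiro approach to semidefinite programming, whose generic correctness was proved by Boumal, Voroninski and Bandeira \cite{BVB20}; see Cifuentes and Moitra \cite{CM22} for the feasibility problem. Our inequality $m \leq s(s+3)/2$ is the rank bound of Barvinok and Pataki \cite{Bar95,Pat98}, and the same number governs the nearly matching positive and negative results of Waldspurger and Waters \cite{WW20}. Likewise, the number $q-p$ appears in the work of Song and Xia \cite{SX24} on the Stiefel manifold. We do not claim these two numbers as new. To our knowledge, what is new is that a single invariant gives a necessary and sufficient condition for arbitrary semi-algebraic sets, including two non-convex ones, and that a projection algorithm attains it without genericity of the mapping.
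\medskip

The proofs borrow several ideas. Sard-type arguments for generic semi-algebraic problems were developed in \cite{DIL15,DIL16}, and stable manifolds were used to avoid saddle points in \cite{LSJR16,DD22}. Finding a common direction by counting dimensions, and testing the second variation along it, is the device of Frankel's intersection theorem \cite{Fra61}. For a compact manifold, the convexity index is related to the Morse indices of non-supporting height functions, which are central in the theory of tight submanifolds \cite{Kui70}.
\medskip

Section \ref{Sec:Alg} defines the indices, verifies the table and records the two algorithms. Section \ref{Sec:Theory} states and proves the two theorems. Section \ref{Sec:Multi} treats problems with more than two sets.

\section{Indices and Algorithms for the SF Problem} \label{Sec:Alg}
We use the following standard facts on semi-algebraic sets and mappings \cite{vdD98}. Such a set is a finite union of semi-algebraic $C^2$ submanifolds, and such a function on $\real^N$ is $C^2$ on a dense open set. A non-empty set $S$ satisfies $\dim(\overline{S} \setminus S) < \dim S$. If all non-empty fibers of a mapping $\pi$ on $S$ have dimension at least $j$, then $\dim S \geq \dim \pi(S) + j$; if they have dimension at most $j$, then $\dim S \leq \dim \pi(S) + j$. Finally, a subset of $\real^N$ has dimension less than $N$ exactly when it has empty interior, and it is then Lebesgue null.
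\medskip

For $D \subseteq \real^N$, let $P_D(w)$ be the set of points of $D$ nearest to $w$. Let $\Omega_D$ be the largest open set on which $P_D$ is single-valued and $C^1$, and let $J_D(w)$ be the Jacobian of $P_D$ at $w \in \Omega_D$. We also set
\begin{gather*}
\Gamma_D = \{(w,z) : z \in P_D(w)\}, \qquad \Gamma_D' = \{(w,z) \in \Gamma_D : w \notin \Omega_D\}, \\
\cN_D = \{(z, t(w-z)) : (w,z) \in \Gamma_D,\ t \geq 0\}.
\end{gather*}
All these sets are defined by first-order formulas, so they are semi-algebraic.

\begin{prop} \label{P:Proj}
Let $D \subseteq \real^N$. The following hold.
\begin{itemize}
\item[\rm (i)] $\Omega_D$ is dense. If $w \in \Omega_D$ and $z = P_D(w)$, then $J = J_D(w)$ is symmetric positive semidefinite and $J(w-z) = 0$.
\item[\rm (ii)] For such $w$ and $t \in (0,1]$, the point $w_t = z + t(w-z)$ lies in $\Omega_D$, with $P_D(w_t) = z$ and $J_D(w_t) = J(tI + (1-t)J)^{-1}$.
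\item[\rm (iii)] $\dim \Gamma_D' < N$, $\dim \Gamma_D = N$ and $\dim \cN_D \leq N$.
\end{itemize}
\end{prop}
\begin{proof}
The function
\begin{equation} \label{Asplund}
h_D(w) = \tfrac12\norm{w}^2 - \tfrac12 d_D^2(w) = \max_{z \in D} \left\{\act{w,z} - \tfrac12\norm{z}^2\right\}
\end{equation}
is convex and semi-algebraic, and $P_D \subseteq \partial h_D$. Hence $\Omega_D$ contains the dense open set on which $h_D$ is $C^2$. On $\Omega_D$ the projection is a continuous selection of $\partial h_D$, so $P_D = \nabla h_D$ and $J_D = \nabla^2 h_D \succeq 0$ there.

By the triangle inequality, if $z' \in P_D(w')$ and $0 < t < 1$, then $z'$ is the only projection of $tw' + (1-t)z'$. The mapping $\Psi = tI + (1-t)P_D$ has the invertible Jacobian $tI + (1-t)J$ at $w$, and $P_D \circ \Psi = P_D$ near $w$. The inverse function theorem gives (ii). Differentiating $P_D(w_t) = z$ at $t = 1$ completes (i).

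The part of $\Gamma_D'$ on which $P_D(w)$ is a singleton is a graph over a subset of $\real^N \setminus \Omega_D$, so it has dimension less than $N$. Let $\Gamma''$ be the remaining part. The mapping $(w,z,t) \mapsto z + t(w-z)$ is injective on $\Gamma'' \times (0,1)$. Indeed, the image point determines its unique projection $z$ and the ray from $z$ through $w$, and $w$ is the only point of this ray that has $z$ as one of several projections. Thus $\dim \Gamma'' < N$. The set $\Gamma_D \setminus \Gamma_D'$ is a graph over $\Omega_D$, so $\dim \Gamma_D = N$. Finally, write $D$ as a finite union of submanifolds. Then $\cN_D$ lies in the union of their normal bundles, each of which has dimension $N$.
\end{proof}

\begin{defi}[Expansion and convexity indices] \label{D:Index}
A point $w$ is \textit{hollow} for $D$ if $d_{\conv D}(w) < d_D(w)$. For $w \in \Omega_D$, let $E_D(w)$ be the span of the eigenvectors of $J_D(w)$ whose eigenvalues are at least $1$. We define
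\begin{equation*}
\ex(D) = \min_{w \in \Omega_D} \dim E_D(w), \qquad \cx(D) = \min_{w \in \Omega_D,\ w \text{ hollow}} \dim E_D(w),
\end{equation*}
where a minimum over the empty set is $\infty$.
\end{defi}

If $z \in P_D(w)$, then $w$ fails to be hollow exactly when $z$ is also the projection of $w$ onto the closed convex hull of $D$, that is, when
\begin{equation} \label{Support}
\act{w - z, z' - z} \leq 0 \quad \text{for all } z' \in D.
\end{equation}
The hollow points form an open set, which is empty exactly when $D$ is convex. The sets $\{w \in \Omega_D : \dim E_D(w) \leq j\}$ are open as well. Therefore both minima may be computed on any dense subset of $\Omega_D$. For a product we have $\Omega_{C \times Q} = \Omega_C \times \Omega_Q$ and $E_{C \times Q} = E_C \times E_Q$, and a pair is hollow exactly when one of its components is. This proves the identity in \eqref{Crit}.

\begin{prop} \label{P:Table}
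Every bounded set $D$ has $\ex(D) = 0$, and the indices in the table of the Introduction are correct.
\end{prop}
\begin{proof}
Let $D$ be bounded. Since $P_D$ is monotone, its $i$-th coordinate is bounded and non-decreasing in the $i$-th variable. So the integral of $\operatorname{tr} J_D$ over a cube of side $R$ is $O(R^{N-1})$, and $\operatorname{tr} J_D < 1$ somewhere.

For affine subspaces and for sparse vectors, $J_D$ is an orthogonal projector of rank $s$ on a dense set. Next let $D$ be the complement of a non-empty bounded open convex set $K$. Then $J_D = I$ in the interior of $D$, all points of $K$ are hollow, and $d = d_D$ is concave on $K$. On $K \cap \Omega_D$ the singular matrix $J_D = I - \nabla d \nabla d^T - d\nabla^2 d$ therefore has exactly $N-1$ eigenvalues that are at least $1$.

For the matrix sets we use the derivative of spectral mappings \cite{DSST18}. At a $q \times p$ matrix with singular values $\sigma_1 > \dots > \sigma_p > 0$, the Jacobian of $U\diag(\sigma_i)V^T \mapsto U\diag(\phi_i(\sigma_i))V^T$ has the eigenvalues
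\begin{equation*}
\phi_i', \qquad \frac{\phi_i - \phi_j}{\sigma_i - \sigma_j} \ (i<j), \qquad \frac{\phi_i + \phi_j}{\sigma_i + \sigma_j} \ (i<j), \qquad \frac{\phi_i}{\sigma_i} \ (q-p \text{ times each}).
\end{equation*}
For symmetric matrices, with eigenvalues $\lambda_1 > \dots > \lambda_p$ in place of the $\sigma_i$, only the first two families occur.

For the rank constraint, $\phi_i = \sigma_i$ if $i \leq s$ and $\phi_i = 0$ otherwise. The eigenvalue $1$ occurs $s^2 + s(q-p)$ times, and $s(p-s)$ eigenvalues exceed $1$. The total is $sq$.

For PSD matrices of bounded rank, the convex hull is the PSD cone, so a point is hollow exactly when $\lambda_{s+1} > 0$. Then the eigenvalue $1$ occurs $s(s+1)/2$ times, and each $j > s$ with $\lambda_j \geq 0$ contributes the $s$ further eigenvalues $\lambda_i/(\lambda_i - \lambda_j) \geq 1$. The smallest total is $s(s+1)/2 + s$. At negative definite matrices $J_D = 0$.

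For the Stiefel manifold, $\phi_i = 1$ and the convex hull is the unit ball of the spectral norm. A point is hollow exactly when $\sigma_p < 1$, and then $1/\sigma_p > 1$ occurs $q-p$ times. If all other $\sigma_i$ exceed $2$, no other eigenvalue reaches $1$.
\end{proof}

\subsection{The Model (SF3)}
A deterministic iteration cannot leave an unstable fixed point at which it is started, so a statement about every starting point needs some randomness. Fix $\eps > 0$, as small as one likes, and put $\eps_k = 2^{-k}\eps$. The errors $\zeta^0, \zeta^1, \ldots$ are independent, and $\zeta^k$ is uniformly distributed in the ball of radius $\eps_k$ about the origin. Ties between nearest points are broken by any fixed Borel rule.
\medskip

\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Algorithm A - CQ Algorithm with vanishing errors for (SF3)} \\
\textbf{Initialization:} Take $x^0 \in C$ and $\gamma > 0$ with $\gamma\norm{A}^2 < 1$. \\
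\textbf{General Step:} For $k \geq 0$ set
\begin{align*}
u^k & \in P_Q(Ax^k + b), & r^k & = Ax^k + b - u^k, \\
w^{k+1} & = x^k - \gamma A^T r^k + \zeta^k, & x^{k+1} & \in P_C(w^{k+1}).
\end{align*}}}
\medskip

Without the errors, this is the CQ Algorithm as analyzed in \cite{GSV20}. The errors have total size at most $2\eps$, so they do not amount to a random search of the space.

\subsection{The Model (SF1-Penalized)}
Write $z = (x,u)$, $Z = C \times Q \subseteq \real^N$ with $N = n+m$, $B = (A, -I)$ and $r(z) = Bz + b$. When $(A,b)$ is prescribed, we need a source of genericity that leaves the solutions unchanged. For this purpose we replace $\frac12\norm{r(z)}^2$ by $\frac12\norm{r(z)}^2\exp(2\act{a,z})$, where $a$ is a small vector. The gradient of the new objective is a positive multiple of
\begin{equation*}
g(z) = B^T r(z) + \norm{r(z)}^2 a.
\end{equation*}

\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Algorithm B - Tilted Projected Gradient for (SF1-Penalized)} \\
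\textbf{Initialization:} Take $z^0 \in Z$, $a \in \real^N$ and $\gamma > 0$ with $\gamma\norm{B}^2 < 1$. \\
\textbf{General Step:} For $k \geq 0$ set
\begin{equation*}
w^{k+1} = z^k - \gamma g(z^k) + \zeta^k, \qquad z^{k+1} \in P_Z(w^{k+1}).
\end{equation*}}}
\medskip

Each step projects once onto $C$ and once onto $Q$. For $a = 0$ and no errors this is Algorithm 2 of \cite{GSV20}.

\section{Convergence Analysis} \label{Sec:Theory}
We can now state the main results. ``Almost every'' always refers to Lebesgue measure.

\begin{theo}[Exact criterion] \label{T:Main}
Let $C \subseteq \real^n$ and $Q \subseteq \real^m$ be non-empty, closed and semi-algebraic. Consider the following statements.
\begin{itemize}
\item[\rm (a)] $\cx(C \times Q) \geq m$.
\item[\rm (b)] For every $\gamma > 0$, almost every $(A,b)$ with $\gamma\norm{A}^2 < 1$ has this property: for all $x^0 \in C$ and $\eps > 0$, with probability one, the sequence $\{x^k\}$ of Algorithm A converges R-linearly to a global minimizer of {\rm (SF3)}.
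\item[\rm (c)] For almost every $(A,b)$, every local minimizer of {\rm (SF3)} is global.
\item[\rm (d)] For every $(A,b)$ for which \eqref{P:SF} is consistent, every strict local minimizer of {\rm (SF3)} solves \eqref{P:SF}.
\end{itemize}
Then {\rm (a)} implies {\rm (b)}, {\rm (c)} and {\rm (d)}. If $C$ is not an affine subspace, all four statements are equivalent.
\end{theo}

In the next theorem, $D^\infty$ is the horizon cone of $D$, that is, the set of limits of sequences $t_jz_j$ with $t_j \downarrow 0$ and $z_j \in D$.

\begin{theo}[Arbitrary mappings] \label{T:Every}
Suppose that $\cx(C \times Q) \geq m$. Fix any $(A,b)$ and any $\gamma > 0$ with $\gamma\norm{B}^2 < 1$. There is a null set of vectors $a$ outside of which the following hold for Algorithm B, for all $z^0 \in Z$ and $\eps > 0$.
\begin{itemize}
\item[\rm (i)] With probability one, $\{z^k\}$ is either unbounded or converges to a point $z^*$ whose residual $r^* = r(z^*)$ satisfies
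\begin{equation} \label{Cert}
\act{r^*, r(z)} \geq \left(1 - \act{a, z - z^*}\right)\norm{r^*}^2 \quad \text{for all } z \in Z.
\end{equation}
\item[\rm (ii)] Suppose that $C^\infty \cap A^{-1}Q^\infty = \{0\}$, which is true if $C$ is bounded, and let $\eta \in (0,1)$. If $\norm{a} \leq a_0$, where $a_0 > 0$ depends only on the instance and on $\gamma$, $z^0$, $\eps$, $\eta$, then with probability one $\{z^k\}$ converges and
\begin{equation*}
(1 - \eta)\norm{r^*} \leq \min_{z \in Z} \norm{r(z)}.
\end{equation*}
In particular, the limit solves \eqref{P:SF} whenever a solution exists. If $Z$ is bounded, any $a_0$ with $a_0 \diam Z \leq \eta$ will do.
\end{itemize}
\end{theo}

Two lemmas are common to both proofs. We write $J^+$ for the pseudo-inverse of $J$.

\begin{lemm} \label{L:Spec}
Let $M \succ 0$ and $J \succeq 0$ be symmetric. The eigenvalues of $MJ$ are real and non-negative. They are all less than $1$ (respectively, at most $1$) exactly when the quadratic form $\act{(J^+ - M)\xi, \xi}$ is positive definite (respectively, positive semidefinite) on $\ran J$.
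\end{lemm}
\begin{proof}
The matrices $MJ$ and $J^{1/2}MJ^{1/2}$ have the same eigenvalues. Substitute $\xi = J^{1/2}\xi'$ with $\xi' \in \ran J$.
\end{proof}

\begin{lemm} \label{L:Avoid}
Consider the sequence $\{w^k\}_{k \geq 1}$ of either algorithm. Suppose that $w^{k+1} = G(w^k) + \zeta^k$ whenever $w^k$ is near $w^*$, where $G$ is $C^1$ and $G(w^*) = w^*$. Suppose also that the eigenvalues of $L = G'(w^*)$ lie in $[0,\infty) \setminus \{1\}$.
\begin{itemize}
\item[\rm (i)] If some eigenvalue exceeds $1$, then $w^k \to w^*$ has probability zero.
\item[\rm (ii)] Otherwise, whenever $w^k \to w^*$, the convergence is R-linear.
\end{itemize}
\end{lemm}
\begin{proof}
Split the space as $V_- \oplus V_+$ according to the eigenvalues below and above $1$. Choose $\lambda \in (0,1)$ and a norm $|\xi| = \max\{|\xi_-|, |\xi_+|\}$ with $|L\xi_-| \leq \lambda|\xi_-|$ and $|L\xi_+| \geq \lambda^{-1}|\xi_+|$. Choose $\kappa > 0$ with $\lambda + \kappa < 1 < \lambda^{-1} - \kappa$, and a small closed ball $U$ about $w^*$ on which $G - L$ is $\kappa$-Lipschitz. If $V_+ = \{0\}$, then $|w^{k+1} - w^*| \leq (\lambda + \kappa)|w^k - w^*| + O(2^{-k})$ for $w^k \in U$, which gives (ii).

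Let $V_+ \neq \{0\}$. Fix $j \geq 1$ and the errors $\zeta^k$ for $k \geq j$, and let $W$ be the closed set of values of $w^j$ for which $w^k \in U$ for all $k \geq j$. If the difference $\xi$ of two such orbits satisfies $|\xi_+| \geq |\xi_-|$ at some time, then the next difference $\xi'$ satisfies
\begin{equation*}
|\xi'_+| \geq (\lambda^{-1} - \kappa)|\xi_+| \geq (\lambda + \kappa)|\xi_+| \geq |\xi'_-|.
\end{equation*}
Since $U$ is bounded, iterating this forces $\xi = 0$. So $W$ meets each translate of $V_+$ at most once, and it is null by Fubini's theorem. Conditionally on all errors other than $\zeta^{j-1}$, the set $W$ is fixed and $w^j$ has a density. Hence $w^j \in W$ has probability zero. A union over $j$ gives (i).
\end{proof}

\subsection{Fixed Points of the CQ Algorithm}
Fix $\gamma > 0$. An \textit{infeasible fixed point} for the data $(A,b)$ is a tuple $(w,x,y,u)$ with
\begin{equation} \label{Fix}
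x \in P_C(w), \quad y = Ax + b, \quad u \in P_Q(y), \quad r := y - u \neq 0, \quad w = x - \gamma A^T r.
\end{equation}
If $w \in \Omega_C$ and $y \in \Omega_Q$, then near $w$ the errorless iteration is the $C^1$ mapping
\begin{equation*}
G(w') = P_C(w') - \gamma A^T (I - P_Q)(AP_C(w') + b),
\end{equation*}
and
\begin{equation*}
G'(w) = MJ_C(w), \qquad M = I - \gamma A^T(I - J_Q(y))A.
\end{equation*}
We call the fixed point \textit{regular} if $w \in \Omega_C$, $y \in \Omega_Q$ and $1$ is not an eigenvalue of $G'(w)$. When $\gamma\norm{A}^2 < 1$ we have $M \succ 0$, so Lemma \ref{L:Spec} applies. In this case we call a regular fixed point \textit{stable} if all eigenvalues of $G'(w)$ are less than $1$. The index enters the analysis through the following proposition.

\begin{prop} \label{P:Key}
Let $\cx(C \times Q) \geq m$ and $\gamma\norm{A}^2 < 1$. Every stable infeasible fixed point satisfies
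\begin{equation} \label{Sep}
\act{r, Ax' + b - u'} \geq \norm{r}^2 \quad \text{for all } x' \in C,\ u' \in Q.
\end{equation}
In particular, \eqref{P:SF} is inconsistent and $x$ is a global minimizer of {\rm (SF3)}.
\end{prop}
\begin{proof}
Suppose that $(w,y)$ is hollow. Then $\dim E_C(w) + \dim E_Q(y) \geq m$. By Proposition \ref{P:Proj}(i), $E_Q(y)$ is orthogonal to $r$ and $E_C(w)$ is orthogonal to $w - x = -\gamma A^Tr$. Thus $(\xi,\xi') \mapsto A\xi - \xi'$ maps $E_C(w) \times E_Q(y)$ into $r^\perp$, which has dimension $m-1$. So there is a non-zero $\xi \in E_C(w)$ with $A\xi \in E_Q(y)$. For this vector,
\begin{equation*}
\act{M\xi,\xi} = \norm{\xi}^2 + \gamma\act{(J_Q(y) - I)A\xi, A\xi} \geq \norm{\xi}^2 \geq \act{J_C(w)^+\xi,\xi}.
\end{equation*}
This contradicts stability, by Lemma \ref{L:Spec}. Hence neither $w$ nor $y$ is hollow, and \eqref{Support} gives $\act{r, A(x'-x)} \geq 0$ and $\act{r, u'-u} \leq 0$. These inequalities yield \eqref{Sep}, and then $\norm{Ax' + b - u'} \geq \norm{r}$.
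\end{proof}

\begin{prop} \label{P:Generic}
Fix $\gamma > 0$. Almost every $(A,b)$ has the following two properties.
\begin{itemize}
\item[\rm (G1)] Every infeasible fixed point is regular.
\item[\rm (G2)] There is $\delta > 0$ such that, for all $(x,v) \in \cN_C$ and $(u,r) \in \cN_Q$,
\begin{equation*}
\norm{Ax + b - u} \leq \delta(1 + \norm{x}) \quad \Longrightarrow \quad \norm{A^Tr + v} \geq \delta\norm{r}.
\end{equation*}
\end{itemize}
\end{prop}
\begin{proof}
Let $\Theta$ be the space of all $(A,b)$. For fixed $x$ and $r \neq 0$, the linear mapping $(A,b) \mapsto (Ax+b, A^Tr)$ has rank $m+n$. If also $x \neq 0$, the mapping $A \mapsto (Ax, A^Tr)$ has rank $m+n-1$, because in suitable bases it extracts one column and one row.

(G1) By Proposition \ref{P:Proj}(iii), the tuples $(w,x,y,u) \in \Gamma_C \times \Gamma_Q$ with $w \notin \Omega_C$ or $y \notin \Omega_Q$ form a set of dimension less than $n+m$. For each of them, \eqref{Fix} imposes $m+n$ independent affine conditions on $(A,b)$. So the data admitting such a fixed point form a set of dimension less than $\dim\Theta$.

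On $\Theta \times \Omega_C \times (\Omega_Q \setminus Q)$ define the $C^1$ mapping
\begin{equation*}
H(A,b,w,y) = \left(AP_C(w) + b - y,\ P_C(w) - \gamma A^T(y - P_Q(y)) - w\right).
\end{equation*}
Its derivative in $(A,b)$ is onto, so $H^{-1}(0)$ is a $C^1$ manifold of dimension $\dim\Theta$. By Sard's theorem, almost every $(A,b)$ is a regular value of the projection of this manifold to $\Theta$. For such data, the derivative of $H$ in $(w,y)$ is invertible at every zero. If $MJ_C(w)\xi = \xi$, then $(\xi, AJ_C(w)\xi)$ lies in the kernel of this derivative, and so $\xi = 0$.

(G2) If the property fails, there are $(x_j,v_j) \in \cN_C$ and $(u_j,r_j) \in \cN_Q$ with
\begin{equation*}
\norm{r_j} = 1, \qquad A^Tr_j + v_j \to 0, \qquad \frac{Ax_j + b - u_j}{1 + \norm{x_j}} \to 0.
\end{equation*}
Suppose first that $\{x_j\}$ has a bounded subsequence. In the limit we obtain
\begin{equation*}
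(x,v) \in \overline{\cN_C}, \quad (u,r) \in \overline{\cN_Q}, \quad r \neq 0, \quad Ax + b = u, \quad A^Tr = -v.
\end{equation*}
The solutions $(A,b,x,v,u,r)$ of this system form a set of dimension at most $(n+m) + (\dim\Theta - m - n) = \dim\Theta$. Each non-empty fiber over $\Theta$ has dimension at least $1$, since $(v,r)$ may be multiplied by any positive number. So the corresponding data form a null set.

Suppose next that $\norm{x_j} \to \infty$. For $D \subseteq \real^N$, let $\cN_D^\infty$ be the set of limits of sequences $(t_jz_j, v_j)$ with $t_j \downarrow 0$ and $(z_j,v_j) \in \cN_D$. The set $S = \{(t,tz,v) : t > 0,\ (z,v) \in \cN_D\}$ has dimension at most $N+1$, and $\{0\} \times \cN_D^\infty$ is the slice $t = 0$ of $\overline{S} \setminus S$. Hence $\cN_D^\infty$ is semi-algebraic of dimension at most $N$. Taking $t_j = 1/\norm{x_j}$ and a subsequence, we obtain
\begin{equation*}
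(x,v) \in \cN_C^\infty, \quad (u,r) \in \cN_Q^\infty, \quad x \neq 0, \quad r \neq 0, \quad Ax = u, \quad A^Tr = -v.
\end{equation*}
The solutions of this system form a set of dimension at most $\dim\Theta + 1$. Now $(x,u)$ and $(v,r)$ may be rescaled independently, so the non-empty fibers over $\Theta$ have dimension at least $2$. Again the data form a null set.
\end{proof}

\subsection{Sufficiency of the Index Condition}
\begin{prop} \label{P:Conv}
Let $\gamma\norm{A}^2 < 1$ and suppose that {\rm (G1)} and {\rm (G2)} hold. With probability one, the sequence $\{x^k\}$ of Algorithm A converges R-linearly, either to a solution of \eqref{P:SF} or to the component $x$ of a stable infeasible fixed point.
\end{prop}
\begin{proof}
Below, $c_1, c_2, \ldots$ are positive constants that do not depend on $k$.

\textit{Descent.} Let $\Delta^k = x^{k+1} - x^k$. Since $x^{k+1}$ is at least as close to $w^{k+1}$ as $x^k$ is,
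\begin{equation} \label{ProjIneq}
\norm{\Delta^k}^2 + 2\gamma\act{A^Tr^k, \Delta^k} \leq 2\eps_k\norm{\Delta^k}.
\end{equation}
Together with Young's inequality, this gives
\begin{align}
f(x^{k+1}) \leq \tfrac12\norm{r^k + A\Delta^k}^2 & \leq f(x^k) - \frac{1 - \gamma\norm{A}^2}{2\gamma}\norm{\Delta^k}^2 + \frac{\eps_k}{\gamma}\norm{\Delta^k} \nonumber \\
& \leq f(x^k) - c_1\norm{\Delta^k}^2 + c_2\eps_k^2. \label{Desc0}
\end{align}
Put $F_k = f(x^k) + 2c_2\eps_k^2$ and $\ell_k = \norm{\Delta^k} + \eps_k$. As $\eps_{k+1} = \eps_k/2$, we get
\begin{equation} \label{Desc}
F_{k+1} \leq F_k - c_3\ell_k^2, \qquad \norm{Ax^{k+1} + b - u^k} \leq \sqrt{2F_k}.
\end{equation}
In particular, $F_k$ decreases to a limit $F_*$ and $\ell_k \to 0$.

\textit{Boundedness.} With $v^{k+1} = (w^{k+1} - x^{k+1})/\gamma$ we have $(x^{k+1}, v^{k+1}) \in \cN_C$, $(u^k,r^k) \in \cN_Q$ and $\gamma\norm{A^Tr^k + v^{k+1}} \leq \ell_k$. Call $k$ \textit{good} if $\sqrt{2F_k} \leq \delta(1 + \norm{x^{k+1}})$. For good $k$, (G2) gives $\gamma\delta\norm{r^k} \leq \ell_k$, and therefore
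\begin{equation} \label{Good}
F_k \leq c_4\ell_k^2, \qquad \sqrt{F_k} - \sqrt{F_{k+1}} \geq \frac{c_3\ell_k^2}{2\sqrt{F_k}} \geq c_5\ell_k.
\end{equation}
So the good steps have total length at most $\sqrt{F_0}/c_5$. Every step that ends outside the ball of radius $\sqrt{2F_0}/\delta$ about the origin is good. Hence $\{x^k\}$ is bounded, and so is $\{u^k\}$.

\textit{The case $F_* = 0$.} All large $k$ are good, so \eqref{Desc} and \eqref{Good} give $F_{k+1} \leq (1 - c_3/c_4)F_k$. Since $\ell_k^2 \leq F_k/c_3$, the sequence converges R-linearly, and its limit is a solution.

\textit{The case $F_* > 0$.} Let $W$ be the set of components $w$ of infeasible fixed points. By (G1) and the inverse function theorem, applied to $I - G$, the set $W$ is discrete and hence countable. The cluster set $X$ of $\{x^k\}$ is connected, because the sequence is bounded and $\Delta^k \to 0$. Since $\Gamma_C$ and $\Gamma_Q$ are closed, every $x \in X$ belongs to an infeasible fixed point. By (G1), the component $w$ of that fixed point is a continuous function of $x \in X$, and $x = P_C(w)$. A continuous function from $X$ to $W$ is constant. Thus $x^k \to x^*$ and $w^k \to w^*$ for a single $w^* \in W$. It remains to apply Lemma \ref{L:Avoid} at each of the countably many points of $W$.
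\end{proof}

\begin{proof}[Proof that {\rm (a)} implies {\rm (b)}, {\rm (c)} and {\rm (d)} in Theorem \ref{T:Main}]
Statement (b) follows from Propositions \ref{P:Key}, \ref{P:Generic} and \ref{P:Conv}.

For (c), take data that satisfy (G1) for all the step-sizes $\gamma = 1/j$, $j \geq 1$. Let $x$ be a local minimizer with $f(x) > 0$. Put $y = Ax+b$, choose $u \in P_Q(y)$ and let $r = y-u$. For $x' \in C$ in some ball about $x$ we have $\frac12\norm{Ax'+b-u}^2 \geq f(x') \geq \frac12\norm{r}^2$. If $\gamma\norm{A}^2 < 1$, this gives
\begin{equation*}
\norm{x'-x}^2 + 2\gamma\act{A^Tr, x'-x} \geq 0.
\end{equation*}
For small $\gamma$ the same inequality holds outside the ball. We fix such a $\gamma = 1/j$. Then \eqref{Fix} holds with $w = x - \gamma A^Tr$, and this fixed point is regular.

Let $J = J_C(w)$, $\xi \in \ran J$ and $\xi' = J^+\xi$. Put $\Delta = P_C(w + \tau\xi') - x = \tau\xi + o(\tau)$. By \eqref{Asplund},
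\begin{equation*}
h_C(w + \tau\xi') - h_C(w) - \tau\act{\xi',x} = \act{w-x,\Delta} + \tau\act{\xi',\Delta} - \tfrac12\norm{\Delta}^2.
\end{equation*}
By Taylor's formula the left-hand side is $\frac12\tau^2\act{\xi',\xi} + o(\tau^2)$. Hence $2\act{w-x,\Delta} = \tau^2\act{(I - J^+)\xi,\xi} + o(\tau^2)$. The function $f$ is $C^2$ near $x$, with $\gamma\nabla f(x) = x - w$ and $\gamma\nabla^2 f(x) = I - M$. Therefore
\begin{equation*}
2\gamma\left(f(x + \Delta) - f(x)\right) = \tau^2\act{(J^+ - M)\xi,\xi} + o(\tau^2).
\end{equation*}
By local minimality and Lemma \ref{L:Spec}, no eigenvalue of $MJ$ exceeds $1$. The fixed point is thus stable, and Proposition \ref{P:Key} shows that $x$ is a global minimizer.

Finally, (c) implies (d). Suppose that $x$ is a strict local minimizer with $f(x) > 0$, and that $f(x') = 0$ for some $x' \in C$. Fix a small closed ball about $x$. For all nearby data, the minimum of $f$ over the part of $C$ in this ball is attained in the open ball and exceeds $f(x')$. So an open set of data has non-global local minimizers, contrary to (c).
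\end{proof}

\subsection{Necessity of the Index Condition}
The next proposition shows that (b) and (d) fail when (a) fails. Since (c) implies (d), it completes the proof of Theorem \ref{T:Main}.

\begin{prop} \label{P:Nec}
Suppose that $\cx(C \times Q) < m$ and that $C$ is not an affine subspace. Then there are data $(A,b)$ for which \eqref{P:SF} is consistent and {\rm (SF3)} has a strict local minimizer $x$ with $f(x) > 0$. Moreover, for every small $\gamma$ there is a neighborhood of $(A,b)$ on which Algorithm A, started at $x$ with small $\eps$, never converges to a global minimizer.
\end{prop}
\begin{proof}
\textit{Choice of points.} The hollow pairs $(w,y) \in \Omega_C \times \Omega_Q$ with
\begin{equation} \label{Small}
\dim E_C(w) + \dim E_Q(y) \leq m - 1
\end{equation}
form a non-empty open set. Since $J_Q = I$ in the interior of $Q$, we can choose such a pair with $y \notin Q$. Write $x = P_C(w)$, $\nu = w - x$, $u = P_Q(y)$ and $r = y - u \neq 0$. We claim that, possibly after changing $w$, there are $x' \in C$, $u' \in Q$ and $s \in (0,1]$ with $\act{\nu, x'-x} \neq 0$ and
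\begin{equation} \label{Mu}
\mu := \frac{s\norm{r}^2 - \act{r, u'-u}}{\act{\nu, x'-x}} > 0.
\end{equation}

If $w$ is hollow, take $x'$ with $\act{\nu, x'-x} > 0$, and take $u' = u$ and $s = 1$.

Otherwise $y$ is hollow. Let $V$ be the affine hull of $C$. The functional $\act{\nu,\cdot}$ is non-constant on $C$ exactly when $P_V(w) \notin C$. This condition defines an open set of points $w$, which is non-empty because $C \neq V$. At its points in $\Omega_C$ we have $\dim E_C(w) < \dim V$, since $\ran J_C(w)$ is parallel to $V$ and orthogonal to $\nu$. Hence $\ex(C) < \dim V$. The open set on which $\dim E_C = \ex(C)$ must therefore contain a point with $P_V(w) \notin C$, since otherwise $P_C = P_V$ on it. We replace $w$ by such a point, which preserves \eqref{Small}. If the new $w$ is hollow, we are in the first case. If not, there is $x' \in C$ with $\act{\nu, x'-x} < 0$. We then take $u'$ with $\act{r, u'-u} > 0$ and a small $s$, and \eqref{Mu} holds.

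\textit{Choice of data.} Let $E = E_C(w) \subseteq \nu^\perp$ and $Y = (E_Q(y) \oplus \real r)^\perp$. The subspace $Y$ is invariant under $J_Q(y)$, and there is $c > 0$ such that all eigenvalues of $J_Q(y)$ on $Y$ are at most $1-c$. By \eqref{Small}, $\dim E \leq \dim Y$. So there is a linear mapping $U : \nu^\perp \to Y$ which is isometric on $E$ and vanishes on $\nu^\perp \cap E^\perp$. Fix $K$ with $cK^2 > \mu$, and define
\begin{equation*}
A\xi = KU\xi \quad (\xi \in \nu^\perp), \qquad A(x'-x) = u' - u - sr, \qquad b = u + sr - Ax.
\end{equation*}
Then $Ax' + b = u'$, so the problem is consistent. Also $A^Tr = -\mu\nu$, as one checks on $\nu^\perp$ and on $x'-x$.

Let $\gamma$ be so small that $\gamma\norm{A}^2 < 1$ and $t := \gamma s\mu \leq 1$. In the notation of Proposition \ref{P:Proj}(ii), $Ax + b = y_s$ and $x - \gamma A^T(sr) = w_t$. So $(w_t, x, y_s, u)$ is an infeasible fixed point with $w_t \in \Omega_C$ and $y_s \in \Omega_Q$.

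\textit{Stability.} Let $J = J_C(w)$. By Proposition \ref{P:Proj}(ii), $J_C(w_t)$ has the same range as $J$, and on this range $J_C(w_t)^+ - I = t(J^+ - I)$. An eigenvalue $\lambda \leq 1-c$ of $J_Q(y)$ gives the eigenvalue
\begin{equation*}
\frac{s(1-\lambda)}{s + (1-s)\lambda} \geq sc
\end{equation*}
of $I - J_Q(y_s)$. Write $\xi \in \ran J \subseteq \nu^\perp$ as $\xi_1 + \xi_2$ with $\xi_1 \in E$ and $\xi_2 \perp E$. Then $A\xi = KU\xi_1 \in Y$, and
\begin{align*}
\act{(J_C(w_t)^+ - M)\xi,\xi} & = t\act{(J^+ - I)\xi,\xi} + \gamma\act{(I - J_Q(y_s))A\xi, A\xi} \\
& \geq \gamma s\left[(cK^2 - \mu)\norm{\xi_1}^2 + \mu\act{(J^+ - I)\xi_2,\xi_2}\right].
\end{align*}
The eigenvalues of $J$ on $\ran J \cap E^\perp$ lie in $(0,1)$, so the last expression is positive for $\xi \neq 0$. By Lemma \ref{L:Spec} the fixed point is stable.

Consequently, in a suitable norm, $G$ is a contraction on every small closed ball about $w_t$. The errorless algorithm, started at any $\tilde{x} \in C \setminus \{x\}$ near $x$, therefore converges to $x$. Inequality \eqref{Desc0} with $\eps = 0$ then gives $f(\tilde{x}) > f(x)$, so $x$ is a strict local minimizer. Choose the ball so small that $f \circ P_C > \frac23 f(x)$ on it. For nearby data and small $\eps$, the iteration with errors still maps the ball into itself. The values $f(x^k)$ then stay above half of the original value $f(x)$, while $f(x')$ stays below that number.
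\end{proof}

\begin{rema}
Some restriction on $C$ is needed for necessity, since (SF3) is trivial when $C$ is a point. Little is lost, however. If $C$ is an affine subspace of dimension $j < m$ on which $A$ is injective, then \eqref{P:SF} asks for a point of $Q$ that satisfies $m-j$ affine equations. For this reformulation, Theorem \ref{T:Main} gives the exact criterion $\cx(Q) \geq m - j$, which is again \eqref{Crit}.
\end{rema}

\subsection{Convergence of the Tilted PG Method}
For a prescribed mapping, (G2) may fail. In its place we use the following form of the Kurdyka--{\L}ojasiewicz convergence theorem, which combines \cite[Theorem 2.9]{ABS13} with \cite{BDLS07}. Let $F$ be proper, definable in an o-minimal structure, and continuous on its closed domain. Let $\{p^k\}$ be a bounded sequence in this domain such that, for some $\rho_1, \rho_2 > 0$ and all $k$,
\begin{equation} \label{KL}
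F(p^{k+1}) + \rho_1\norm{p^{k+1} - p^k}^2 \leq F(p^k), \qquad \operatorname{dist}(0, \partial F(p^{k+1})) \leq \rho_2\norm{p^{k+1} - p^k},
\end{equation}
where $\partial$ is the limiting subdifferential. Then $\{p^k\}$ converges. Semi-algebraic sets and the exponential function are definable in a common o-minimal structure \cite{Wil96}.

\begin{proof}[Proof of Theorem \ref{T:Every}]
\textit{The exceptional vectors $a$.} For $(w,z) \in \Gamma_Z$ with $r(z) \neq 0$, the fixed point equation $w = z - \gamma g(z)$ is equivalent to
\begin{equation*}
a = \alpha(w,z) := \frac{z - w - \gamma B^Tr(z)}{\gamma\norm{r(z)}^2}.
\end{equation*}
We exclude the values of $\alpha$ on $\Gamma_Z'$, which form a null set by Proposition \ref{P:Proj}(iii). We also exclude the critical values of the $C^1$ mapping $\tilde\alpha(w) = \alpha(w,P_Z(w))$, defined for $w \in \Omega_Z$ with $r(P_Z(w)) \neq 0$. These form a null set by Sard's theorem. The errorless iteration $G = (I - \gamma g) \circ P_Z$ satisfies
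\begin{equation*}
G(w) - w = \gamma\norm{r(P_Z(w))}^2\left(\tilde\alpha(w) - a\right).
\end{equation*}
So, for the remaining $a$, every fixed point with non-zero residual has $w \in \Omega_Z$ and $G'(w) - I$ invertible. In particular, there are only countably many such fixed points.

\textit{Hollow fixed points are unstable.} Consider one of these fixed points, and write $r = r(z)$, $\hat{r} = r/\norm{r}$ and $J = J_Z(w)$. Then $G'(w) = M_0J$ with $M_0 = I - \gamma(B^TB + 2ar^TB)$. Proposition \ref{P:Proj}(i) gives $Jg(z) = 0$, so $J^{1/2}a = -J^{1/2}B^Tr/\norm{r}^2$. It follows that
\begin{equation*}
J^{1/2}M_0J^{1/2} = J^{1/2}MJ^{1/2}, \qquad M := I - \gamma B^T(I - 2\hat{r}\hat{r}^T)B \succ 0.
\end{equation*}
Thus $G'(w)$ and $MJ$ have the same eigenvalues. If $w$ is hollow, then $\dim E_Z(w) \geq m$, and so some non-zero $\xi \in E_Z(w)$ has $B\xi \in \real r$. For this vector,
\begin{equation*}
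\act{M\xi,\xi} = \norm{\xi}^2 + \gamma\norm{B\xi}^2 \geq \act{J^+\xi,\xi}.
\end{equation*}
By Lemma \ref{L:Spec}, $G'(w)$ has an eigenvalue that is at least $1$, and hence greater than $1$. By Lemma \ref{L:Avoid}, with probability one $\{w^k\}$ converges to no hollow fixed point with non-zero residual.

\textit{Descent.} Let $\Delta^k = z^{k+1} - z^k$ and $r^k = r(z^k)$. Inequality \eqref{ProjIneq} holds with $g(z^k)$ in place of $A^Tr^k$. As in \eqref{Desc0}, we obtain
\begin{equation*}
\tfrac12\norm{r^{k+1}}^2 \leq \tfrac12\norm{r^k}^2\left(1 - 2\act{a,\Delta^k}\right) - c_1\norm{\Delta^k}^2 + c_2\eps_k^2,
\end{equation*}
where $c_1, c_2 > 0$ depend only on $\gamma$ and $\norm{B}$. Put $\omega(z) = \exp(2\act{a, z - z^0})$ and $\Phi(z) = \frac12\omega(z)\norm{r(z)}^2$. Since $1 - \tau \leq \exp(-\tau)$,
\begin{equation} \label{DescB}
\Phi(z^{k+1}) \leq \Phi(z^k) + \omega(z^{k+1})\left(-c_1\norm{\Delta^k}^2 + c_2\eps_k^2\right).
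\end{equation}

\textit{Proof of (i).} Suppose that $\{z^k\}$ is bounded. Then $\omega(z^k)$ stays between two positive constants. Let $p^k = (z^k,\eps_k)$ and $F(z,\tau) = \Phi(z) + \delta_Z(z) + K\tau^2$, where $\delta_Z$ is the indicator function of $Z$. For large $K$, \eqref{DescB} gives the first inequality in \eqref{KL}. We have $\nabla\Phi = \omega g$, and $w^{k+1} - z^{k+1}$ is normal to $Z$ at $z^{k+1}$. Hence
\begin{equation*}
\left(\omega(z^{k+1})\left[g(z^{k+1}) - g(z^k) + \gamma^{-1}(\zeta^k - \Delta^k)\right],\ 2K\eps_{k+1}\right) \in \partial F(p^{k+1}).
\end{equation*}
This gives the second inequality, because $g$ is Lipschitz on bounded sets and $\eps_k - \eps_{k+1} = \eps_k/2$. So $z^k \to z^*$ and $w^k \to w^* = z^* - \gamma g(z^*)$, with $z^* \in P_Z(w^*)$. If $r^* = 0$, then \eqref{Cert} is trivial. Otherwise, outside an event of probability zero, $w^*$ is not hollow. Then \eqref{Support} reads $\act{g(z^*), z - z^*} \geq 0$ for all $z \in Z$, which is \eqref{Cert}.

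\textit{Proof of (ii).} Let $\Lambda = 2\norm{r^0}^2 + 16c_2\eps^2$ and $S = \{z \in Z : \norm{r(z)}^2 \leq \Lambda\}$. This set is compact. Otherwise there are $(x_j,u_j) \in S$ with $\norm{x_j} \to \infty$, and any cluster point of $x_j/\norm{x_j}$ is a non-zero element of $C^\infty \cap A^{-1}Q^\infty$. If $\norm{a} \leq 1$ and $z^k \in S$, then
\begin{equation*}
\norm{\Delta^k} \leq 2\norm{w^{k+1} - z^k} \leq R_0 := 2\left(\gamma\norm{B}\sqrt{\Lambda} + \gamma\Lambda + \eps\right).
\end{equation*}
Put $R = R_0 + \diam S$ and $a_0 = \min\{1, \eta/(3R)\}$, and let $\norm{a} \leq a_0$. If $z^0, \ldots, z^k \in S$, then $z^0, \ldots, z^{k+1}$ are within distance $R$ of $z^0$. At these points $1/2 \leq \omega \leq 2$, because $2/3 < \log 2$. Summing \eqref{DescB} gives
\begin{equation*}
\tfrac14\norm{r^{k+1}}^2 \leq \Phi(z^{k+1}) \leq \tfrac12\norm{r^0}^2 + \tfrac83 c_2\eps^2 \leq \tfrac14\Lambda.
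\end{equation*}
By induction the whole sequence stays in $S$, so (i) applies. The function $\norm{r(\cdot)}$ has a minimizer $z$ over $Z$, and $z \in S$. For it $\act{a, z - z^*} \leq \eta$, so \eqref{Cert} and the Cauchy--Schwarz inequality give $(1-\eta)\norm{r^*} \leq \norm{r(z)}$. If $Z$ is bounded, the sequence is bounded in any case, and the last step only needs $\norm{a}\diam Z \leq \eta$.
\end{proof}

For bounded sets, \eqref{Cert} gives $\act{r^*, r(z)} \geq (1-\eta)\norm{r^*}^2$ on all of $Z$. The limit of Algorithm B is thus either a solution, or it provides a hyperplane that strictly separates $AC + b$ from $Q$. This has a purely geometric consequence.

\begin{coro}[Hidden convexity]
If $C$ is compact and semi-algebraic and $\cx(C) \geq m$, then $AC$ is convex for every $A \in \real^{m \times n}$.
\end{coro}
\begin{proof}
Take $Q = \{0\}$. By the preceding observation, every point $-b \notin AC$ is strictly separated from $AC$ by a hyperplane.
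\end{proof}

\section{Problems with Multiple Sets} \label{Sec:Multi}
Consider now sets $Q_j \subseteq \real^{m_j}$ and affine mappings $x \mapsto A_jx + b_j$, for $1 \leq j \leq l$, and the problem
\begin{equation*}
\text{find } x \in C \text{ for which } A_jx + b_j \in Q_j \text{ for all } j.
\end{equation*}
This is \eqref{P:SF} with $Q = Q_1 \times \dots \times Q_l$ and with the mappings stacked, and Algorithm A becomes the simultaneous CQ Algorithm. Put $Q_0 = C$. By the product rule for the indices, the criterion \eqref{Crit} becomes
\begin{equation} \label{CritMulti}
\sum_{j=1}^{l} \left(m_j - \ex(Q_j)\right) \leq \ex(C) + \min_{0 \leq j \leq l}\left(\cx(Q_j) - \ex(Q_j)\right).
\end{equation}
Theorems \ref{T:Main} and \ref{T:Every} apply with this condition. The left-hand side assigns a cost to each constraint. A bounded set costs $m_j$, while a hyperplane, a half-space or the complement of an open ball costs $1$ in any dimension. For example, if $C$ consists of the $q \times p$ matrices of rank at most $s$, the admissible total cost is exactly $sq$.

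\begin{rema}
Several sets in the space $\real^n$ itself, a case left for later study in \cite{GSV20}, correspond to $A_j = I$ and $b_j = 0$. Such data are not generic, so Theorem \ref{T:Main}(b) says nothing about them. Theorem \ref{T:Every} does apply, under \eqref{CritMulti}, since it requires no genericity of the mapping.
\end{rema}
\bigskip

In summary, the convexity index separates the semi-algebraic pairs on which the CQ Algorithm retains its convex guarantee from those on which it can be trapped. Three limitations should be kept in mind. The criterion concerns almost all mappings at once, so a particular mapping, or a Gaussian one with high probability, may be harmless when \eqref{Crit} fails. The linear rate is asymptotic, and we give no bound on the time spent near unstable fixed points. Finally, the proofs use descent, so they do not cover the Proximal ADMM whose convergence was left open in \cite{GSV20}.

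\end{document}
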